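# Worst-case convergence of two-dimensional greedy extended Kaczmarz methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-dimensional semi-randomized extended Kaczmarz method of Zhang, Xiao and Li (arXiv:2506.16106) projects along the two columns with the largest residuals. Each step gains at least as much as a one-column step. We ask whether this advantage survives over many steps, and show that it can reverse. Uniformly over all matrices, the one-column method approximates the least-squares residual with convergence exponent $0.182\ldots$. We determine the exponent of the two-column method for matrices of coherence at most $\Delta$, when $1/4<\Delta\le 7/10$ or $5/6\le\Delta<1$. It equals the one-column exponent in the first range, is strictly smaller for every $\Delta>7/9$, and is asymptotic to $\sqrt{(1-\Delta)/8}$ as $\Delta\to1$. Without a coherence bound, the method and its greedy randomized and sampled variants have no uniform rate, and in Hilbert space the method can diverge. One extra comparison per iteration restores the one-column exponent for every matrix.

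**Key words.** Extended Kaczmarz method; Two-dimensional projection; Super greedy algorithm; Coherence; Worst-case convergence

**MSC codes.** 65F10; 65F20; 41A25

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, extended Kaczmarz methods treat the problem
$$\min_{x\in\mathbb R^n}\|b-Ax\|_2 \tag{1.1}$$
through two sequences. Column projections drive $z_k$ from $z_0=b$ to the least-squares residual $b_{\mathcal R(A)^\perp}$, and row projections for $Ax=b-z_k$ produce $x_k$.

Zouzias and Freris [14] chose the working rows and columns at random, and Petra and Popa [10] chose them by maximal residual. Needell and Ward [9] showed that projecting along two random rows is particularly effective for coherent systems, and Wu [12] carried this idea over to (1.1). Zhang, Xiao and Li [13] then combined two-dimensional projections with greedy selection. Their method TSREK takes the two largest residuals, TGREK draws two indices from a greedy set, and TSREKS takes the two largest residuals in a random sample. In their experiments, two-dimensional steps roughly halve the iteration count.

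All these methods converge linearly for a fixed matrix, but the linear bounds are uninformative for ill-conditioned problems. Bounds that are uniform in the matrix fill this gap; see [1] for the randomized Kaczmarz method. The one-column greedy iteration is matching pursuit, which converges in every Hilbert space [3]. Its error after $k$ steps is at most $Ck^{-\alpha}$ times the $\ell_1$-norm of any least-squares solution, for unit columns. DeVore and Temlyakov [2] obtained $\alpha=1/6$, Konyagin and Temlyakov [5] obtained $11/62$, and Sil'nichenko [11] obtained $\alpha_1=0.182\ldots$. Klusowski and Siegel [4] proved that $\alpha_1$ is optimal.

The column iteration of TSREK is the super greedy algorithm of Liu and Temlyakov [7] with two elements per step. Their theorem covers coherence $\Delta\le1/4$. With the exact eigenvalues of a $2\times2$ Gram matrix, their argument gives the exponent $r/(4+2r)$, where $r=\sqrt{(1-\Delta)/(1+\Delta)}$, for all $\Delta<1$. This deteriorates with $\Delta$, although a two-column step is never worse than a one-column step from the same point. We know of no result showing whether the deterioration is real. Hence our question: *can the second column slow the method down, and by how much?*

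To state the answer, put
$$\lambda(\Delta)=\min\Big\{1,\frac{2S}{1-S}\Big\},\qquad S=\sqrt{\frac{1-\Delta}{2}},$$
so that $\lambda(\Delta)<1$ exactly when $\Delta>7/9$. For $0<\gamma\le6/5$ let
$$\psi(\gamma)=\gamma\,(\varrho-1+\varrho^{-1-\gamma}),\qquad \varrho=(1+\gamma)^{1/(2+\gamma)}. \tag{1.2}$$
Here $\psi'(\gamma)=\varrho-1+\varrho^{-1-\gamma}(1-\gamma\log\varrho)>0$, $\psi(\gamma)\sim\gamma$ as $\gamma\to0$, and $1<\psi(6/5)<1.04$. Define
$$\alpha(\Delta)=\frac{\gamma}{4+2\gamma},\qquad\text{where }\psi(\gamma)=\lambda(\Delta). \tag{1.3}$$
Sil'nichenko's equation is $\psi(\gamma)=1$, so $\alpha(\Delta)=\alpha_1$ for $\Delta\le7/9$. We prove that the worst-case exponent of the two-column method is at most $\alpha(\Delta)$ for all $\Delta\in(1/4,1)$, with equality outside the interval $(7/10,5/6)$.

The upper bound uses the function $\psi$ and the comparison of errors at two different times, which go back to [5, 11]. The new point is that the *second* largest residual governs the rate. The lower bound follows [8, 4] in prescribing the errors first and fitting the columns afterwards. We build these errors from a stationary curve in Hilbert space, which lets us control both the coherence and the two largest residuals.

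Section 2 contains the convergence results and a safeguarded method. Section 3 lists values of the exponent, and Section 4 concludes. Two lemmas are proved in the appendices.

Throughout, matrices are real, $n\ge2$, and $\|\cdot\|$ is the Euclidean norm. The columns $A_{(j)}$ have unit norm. The coherence of $A$ is $\max_{i\ne j}|\langle A_{(i)},A_{(j)}\rangle|$. For $w\in\mathcal R(A)$ we write $\|w\|_A=\min\{\|y\|_1:Ay=w\}$. Finally, $e_k=z_k-b_{\mathcal R(A)^\perp}\in\mathcal R(A)$, so that $\|e_0\|_A\le\|A^\dagger b\|_1$.

## 2. Convergence of two-dimensional greedy projections

The sequence $z_k$ of TSREK does not depend on $x_k$, and is generated as follows.

**Algorithm 2.1** (Column iteration of TSREK [13]). Set $z_0=b$. For $k=0,1,\dots$:

1. Select distinct indices $j_k,j_k'$ giving the largest and second largest values of $|\langle A_{(j)},z_k\rangle|$.
2. Set $z_{k+1}=z_k-s_k$, where $s_k$ is the orthogonal projection of $z_k$ onto $\operatorname{span}\{A_{(j_k)},A_{(j_k')}\}$.

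Define
$$E_k(\Delta)=\sup\|e_k\|/\|e_0\|_A ,$$
where the supremum runs over all matrices of any size with coherence at most $\Delta$, all $b$ with $e_0\neq0$, and all ways of breaking ties. The error of the two-row method TSRK of [13], for a consistent system and $x_0=0$, obeys the same recursion with $A^T$ in place of $A$. Thus our results on Algorithm 2.1 also apply to its iterates.

Let $v_k\ge v_k'$ be the two values found in step 1. Put $d_k=\|s_k\|$, and let $\ell_k$ be the sum of the absolute values of the two coefficients of $s_k$. With $\sigma_0=(1-\Delta)/2$,
$$\|e_{k+1}\|^2=\|e_k\|^2-d_k^2,\qquad v_k\le d_k,\qquad \ell_k\le d_k/\sqrt{\sigma_0}. \tag{2.1}$$

### 2.1. An upper bound for the error

A single column may have residual well above $v_k'$, but it is annihilated at the next step. The following lemma, proved in Appendix A, turns this observation into an estimate over many steps.

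**Lemma 2.1.** *Let $\Delta=7/10$ or $5/6\le\Delta<1$, let $A$ have coherence at most $\Delta$, and put $\lambda=\lambda(\Delta)$. There is $C_0$, depending only on $\Delta$, with the following property. If $\|w\|_A\le1$ and $\langle e_j,w\rangle\ge Q>0$ for $k\le j<K$, then*
$$\lambda Q\sum_{j=k}^{K-1}\ell_j\le\sum_{j=k}^{K-1}d_j^2+C_0Q^2 .$$

**Theorem 2.2.** *Let $0\le\Delta\le7/10$ or $5/6\le\Delta<1$. For every $0<\alpha<\alpha(\Delta)$ there is $C=C(\alpha,\Delta)$ such that $E_k(\Delta)\le Ck^{-\alpha}$ for all $k\ge1$.*

*Proof.* In the first range we may take $\Delta=7/10$. Write $\alpha=\gamma/(4+2\gamma)$, fix $\lambda'$ with $\psi(\gamma)<\lambda'<\lambda$, and let $\varrho\in(1,2)$ be as in (1.2). Normalize $\|e_0\|_A=1$ and put $L_k=1+\sum_{j<k}\ell_j$.

Since $\|e_k\|_A\le L_k$, we have $\|e_k\|^2\le v_kL_k\le d_kL_k$. Hence $t_k=\|e_k\|^2/L_k^2$ satisfies $t_0\le 1$ and $t_{k+1}\le t_k-t_k^2$. As in [2], this gives
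$$\|e_k\|^2\le L_k^2/(k+1). \tag{2.2}$$

For a fixed matrix, $v_k$ is at least a positive multiple of $\|e_k\|$. Thus $e_k\to0$ linearly and $L_\infty<\infty$. Let $e(t)$, $t\ge1$, be the piecewise linear path with $e(L_k)=e_k$ and $e(t)=0$ for $t\ge L_\infty$. Then $\|e(t)\|$ is nonincreasing, and
$$\|e(t)\|_A\le t,\qquad\|e(t)-e(t')\|_A\le|t-t'| .$$

Fix an integer $N$, and put $I_i=[L_{iN},L_{(i+1)N})$ and $D_i=\|e_{iN}\|^2-\|e_{(i+1)N}\|^2$. Let $a(t)$ be linear on each $I_i$, with $a(L_{iN})=\|e_{iN}\|^2$, and zero for $t\ge L_\infty$. Put $q=-a'$, so that $q=D_i/|I_i|$ on $I_i$. Below, $C_N$ denotes constants depending only on $N$ and $\Delta$. By (2.1), $|I_i|\le\sqrt{N/\sigma_0}$, and therefore $D_i\le C_Nq(t)$ on $I_i$.

Let $t\in I_i$ and $0\ne w\in\mathcal R(A)$. For $iN\le j<(i+1)N$ we have $\|e(t)-e_j\|\le\sqrt{ND_i}$. Hence $\langle e_j,w\rangle\ge Q\|w\|_A$, where
$$Q=\big(\langle e(t),w\rangle-\sqrt{ND_i}\,\|w\|\big)/\|w\|_A .$$
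If $Q>0$, then $Q\le v_j\le d_j$ for all these $j$, so $Q^2\le D_i/N$. Lemma 2.1 then gives $\lambda Q|I_i|\le(1+C_0/N)D_i$. Consequently, for all $t\ge1$,
$$\langle e(t),w\rangle\le\frac{1+C_0/N}{\lambda}\,q(t)\|w\|_A+C_N\sqrt{q(t)}\,\|w\| .$$

Apply this to both terms of the identity
$$\|e(t)\|^2=\langle e(t),e(t)-e(\varrho t)\rangle+\langle e(\varrho t),e(t)\rangle .$$
In both cases $\|w\|\le2\|e(t)\|$. With $P(t)=(\varrho-1)t\,q(t)+t\,q(\varrho t)$, Young's inequality yields
$$\Big(1-\frac1N\Big)\|e(t)\|^2\le\frac{1+C_0/N}{\lambda}P(t)+C_N\big(q(t)+q(\varrho t)\big).$$
Moreover, $a(t)\le\|e(t)\|^2+C_Nq(t)$ and $q(t)+q(\varrho t)\le P(t)/((\varrho-1)t)$. Choosing first $N$ and then $T$ large, independently of $A$ and $b$, we obtain
$$\lambda'a(t)\le P(t)\qquad(t\ge T). \tag{2.3}$$

Let $J=\int_T^\infty t^{\gamma-1}a(t)\,dt$, which is finite. Integration by parts gives $\int_T^\infty t^\gamma q(t)\,dt\le T^\gamma+\gamma J$. Multiplying (2.3) by $t^{\gamma-1}$ and integrating, we find
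$$\lambda'J\le(\varrho-1+\varrho^{-1-\gamma})(T^\gamma+\gamma J)=\psi(\gamma)\,(T^\gamma/\gamma+J).$$
Thus $J\le C$. Since $a\le1$ is nonincreasing, $a(t)\le Ct^{-\gamma}$. For $k$ divisible by $N$, (2.2) now gives
$$\|e_k\|^2\le CL_k^{-\gamma}\le C(k\|e_k\|^2)^{-\gamma/2},$$
that is, $\|e_k\|\le Ck^{-\alpha}$. The other $k$ follow by monotonicity. ∎

### 2.2. A matching lower bound

The slow errors will follow a curve whose covariance is supplied by the next lemma. Its proof is in Appendix B.

**Lemma 2.3.** *Let $0<\gamma\le6/5$, $\alpha=\gamma/(4+2\gamma)$ and $0<\lambda<\psi(\gamma)$. There is a smooth, even, positive definite function $R$ on $\mathbb R$, with $R(0)=1$ and $R,R',R''=O(e^{-|\tau|/2})$, such that*
$$F(\tau)=\frac{e^{-\tau/2}}{2\alpha}\big(\alpha R(\tau)-R'(\tau)\big) \tag{2.4}$$
*satisfies $\sup|F|<1/\lambda$.*

Note that $F(0)=1/2$ and that $F'$ is bounded.

**Theorem 2.4.** *Let $1/4<\Delta<1$. For every $\alpha>\alpha(\Delta)$ there is $C=C(\alpha,\Delta)$ such that $E_k(\Delta)\ge C^{-1}k^{-\alpha}$ for all $k\ge1$.*

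*Proof.* Put $\lambda=\lambda(\Delta)$. We may assume that $\alpha=\gamma/(4+2\gamma)$ with $\gamma\le6/5$ and $\psi(\gamma)>\lambda$. Take $R$ and $F$ from Lemma 2.3.

*Step 1: the angles.* If $\Delta\le7/9$, set $\phi_1=-\pi/4$, $\phi_2=\pi/4$ and $c=0$. If $\Delta>7/9$, set
$$\theta=\arccos\Delta,\quad\phi=(\pi-\theta)/4,\quad\phi_1=\phi-\theta/2,\quad\phi_2=\phi+\theta/2,\quad c=\cot\phi .$$
In the second case $\sin(\theta/2)=S<1/3$, $\cos\phi_2=\sin\phi$, $\sin^2\phi=(1-S)/2$, and $\cos\phi_1=(1+2S)\cos\phi_2$. Hence in both cases, for $i=1,2$,
$$|\cos\phi_i-c\sin\phi_i|=\lambda\cos\phi_2,\qquad0<\cos\phi_2\le\cos\phi_1<2\cos\phi_2, \tag{2.5}$$
$$|\cos(\phi_2-\phi_1)|\le\Delta,\qquad\tfrac12\cos^2\phi_1<\Delta . \tag{2.6}$$

*Step 2: the profiles.* Let $\chi$ be smooth, even, positive definite and supported in $[-\delta,\delta]$, with $0\le\chi\le\chi(0)=1$. The normalized autocorrelation of a nonnegative bump will do. Put
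$$P_i(\tau)=F(\tau)\cos\phi_i-c\big(F(\tau)-\tfrac12e^{-\tau/2}\chi(\tau)\big)\sin\phi_i .$$
For $|\tau|>\delta$, (2.5) gives $|P_i|=\lambda|F|\cos\phi_2$. For $|\tau|\le\delta$,
$$P_i=\tfrac12(1-\chi)(\cos\phi_i-c\sin\phi_i)+\tfrac12\chi\cos\phi_i+O(\delta),$$
so $|P_i|\le\frac12\cos\phi_1+O(\delta)$. We can therefore fix $\delta$ such that
$$\sup_\tau|P_i(\tau)|<\cos\phi_2\qquad(i=1,2). \tag{2.7}$$

Choose curves $U_0,U_1$ in mutually orthogonal real Hilbert spaces, with $\langle U_0(t),U_0(t')\rangle=R(t-t')$ and $\langle U_1(t),U_1(t')\rangle=\chi(t-t')$. They exist by positive definiteness. Put
$$U=\sqrt{1-\epsilon}\,U_0+\sqrt\epsilon\,U_1,\qquad V=U_1/\sqrt\epsilon .$$
Then $\langle U(t),V(t')\rangle=\chi(t-t')$, and $U$ has covariance $(1-\epsilon)R+\epsilon\chi$. We rename this covariance $R$ and redefine $F$ and $P_i$ accordingly. This changes $F$ uniformly by $O(\epsilon)$, so we can fix $\epsilon>0$ such that (2.7) persists.

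*Step 3: the errors.* Let $N$ be large and $j,k\ge N$. The implied constants below do not depend on $j,k,N$. Put $u_k=k^{-\alpha}U(\log k)$. Smoothness of $R$ gives $\|u_k-u_{k+1}\|=O(k^{-1-\alpha})$. Differentiating $(kt)^{-\alpha}R(\log(t/k))$ in $t$ gives
$$\begin{aligned}\langle u_k,u_j-u_{j+1}\rangle&=2\alpha\int_j^{j+1}(kt)^{-1/2-\alpha}F(\log(t/k))\,dt\\&=2\alpha(kj)^{-1/2-\alpha}\big(F(\log(j/k))+O(1/N)\big).\end{aligned} \tag{2.8}$$
The same formula holds for $j=N-1$. We may therefore define $\beta_k>0$ by
$$\beta_k^2=\langle u_k,u_{k-1}-u_k\rangle=\alpha k^{-1-2\alpha}(1+O(1/N)).$$

Let $\{\xi_k,\zeta_k\}$ be an orthonormal family orthogonal to both curves, and put
$$w_k=u_k+\beta_k\xi_k,\qquad d_k=\|w_k-w_{k+1}\|,\qquad f_k=(w_k-w_{k+1})/d_k .$$
The choice of $\beta_{k+1}$ makes $w_{k+1}\perp f_k$. Furthermore,
$$d_k^2=2\alpha k^{-1-2\alpha}(1+O(1/N)),\qquad f_k=(\xi_k-\xi_{k+1})/\sqrt2+O(N^{-1/2}).$$
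Writing $\tau=\log(j/k)$, we obtain from (2.8)
$$\langle w_k,f_j\rangle/d_k=F(\tau)+O(1/N)\qquad(k\ne j,j+1). \tag{2.9}$$

*Step 4: the columns.* The vector
$$\bar h_j=-c\,\big(u_j-u_{j+1}-\alpha j^{-1-\alpha}V(\log j)\big)/d_j$$
has norm $O(N^{-1/2})$, and for all $k$,
$$\langle w_k,\bar h_j\rangle/d_k=-c\big(F(\tau)-\tfrac12e^{-\tau/2}\chi(\tau)\big)+O(1/N). \tag{2.10}$$
For $k=j,j+1$ the right-hand side is $O(1/N)$. Hence
$$\tilde h_j=\bar h_j-\sum_{k=j}^{j+1}\langle w_k,\bar h_j\rangle\,\xi_k/\beta_k$$
still has norm $O(N^{-1/2})$. It is orthogonal to $w_j$ and $w_{j+1}$, and its inner products with the other $w_k$ are those of $\bar h_j$. Define
$$h_j=\tilde h_j+(1-\|\tilde h_j\|^2)^{1/2}\zeta_j,\qquad g_{j,i}=\cos\phi_i\,f_j+\sin\phi_i\,h_j\quad(i=1,2).$$

The vectors $f_j,h_j$ are orthonormal, so each $g_{j,i}$ is a unit vector, and $\langle g_{j,1},g_{j,2}\rangle=\cos(\phi_2-\phi_1)$. Also,
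$$g_{j,i}=\cos\phi_i\,(\xi_j-\xi_{j+1})/\sqrt2+\sin\phi_i\,\zeta_j+O(N^{-1/2}).$$
Thus vectors from different pairs have inner product at most $\frac12\cos^2\phi_1+O(N^{-1/2})$ in modulus. By (2.6), the coherence is at most $\Delta$ for large $N$.

By (2.9) and (2.10),
$$\frac{\langle w_k,g_{j,i}\rangle}{d_k}=\begin{cases}\cos\phi_i,&j=k,\\0,&j=k-1,\\P_i(\tau)+O(1/N),&\text{otherwise.}\end{cases}$$
Fix $N$ large. By (2.7), the two largest residuals at $w_k$ belong to $g_{k,1}$ and $g_{k,2}$. Their span contains $w_k-w_{k+1}$ and is orthogonal to $w_{k+1}$. Hence one step maps $w_k$ to $w_{k+1}$.

*Step 5: the right-hand side.* Take unit vectors $\eta_1,\dots,\eta_5$, orthogonal to all previous vectors, with sum zero and mutual inner products $-1/4$. Add the five columns
$$g_i=\epsilon'w_N+(1-\epsilon'^2\|w_N\|^2)^{1/2}\eta_i .$$
The decay of $R$ gives $|\langle w_k,w_N\rangle|\le C_Nd_k$ for all $k\ge N$. So for a small fixed $\epsilon'>0$, these columns are never selected and the coherence remains at most $\Delta$. Moreover, $w_N=\sum_i g_i/(5\epsilon')$.

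Given $K$, let $A$ consist of $g_1,\dots,g_5$ and the pairs with $N\le j<N+K$, written in an orthonormal basis of their span. Take $b=w_N$. Then $\|e_0\|_A\le1/\epsilon'$ and $\|e_K\|=\|w_{N+K}\|\ge(N+K)^{-\alpha}$. ∎

Theorems 2.2 and 2.4 together give the main result.

**Corollary 2.5.** *If $1/4<\Delta\le7/10$ or $5/6\le\Delta<1$, then*
$$E_k(\Delta)=k^{-\alpha(\Delta)+o(1)}\qquad(k\to\infty),$$
*and $\alpha(\Delta)\sim\sqrt{(1-\Delta)/8}$ as $\Delta\to1$. For every $\Delta>7/9$ there are $\epsilon>0$ and, for each large $k$, a problem of coherence at most $\Delta$ on which the error after $k$ two-column steps exceeds the error after $k$ one-column steps by a factor of at least $k^\epsilon$.*

The last assertion uses the bound $Ck^{-\alpha_1}\|e_0\|_A$ of [11] for the one-column method. The matrices above have $2k+5$ columns, so there is no conflict with linear convergence for a fixed matrix.

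### 2.3. Stagnation without a coherence bound

We next show that the randomization in [13] does not remove the difficulty. For unit columns, TGREK forms the set of $j$ for which $|\langle A_{(j)},z_k\rangle|^2$ is at least the average of the maximum and the mean of these numbers. It then draws two indices independently from this set, with probabilities proportional to these numbers. TSREKS applies step 1 of Algorithm 2.1 within a uniform sample of $\lceil\eta n\rceil$ columns, where $\eta\in(0,1)$ is fixed.

The proof uses slow rotations by successive projections, an idea familiar from divergent products of projections [6].

**Theorem 2.6.**

*(i) There are countably many pairwise nonparallel unit columns in $\ell_2$, and a combination $b$ of two of them, for which the iterates of Algorithm 2.1 do not converge in norm.*

*(ii) There is an absolute constant $c_0>0$ with the following property. For every $K\ge2$, $\eta\in(0,1)$ and $\epsilon>0$, there is a problem (1.1) with pairwise nonparallel columns on which each of TSREK, TGREK and TSREKS satisfies $\|e_K\|\ge c_0\|e_0\|_A>0$ with probability at least $1-\epsilon$.*

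*Proof.* Let $\{\omega_l\}_{l\ge1}$, $\{\xi_k\}_{k\ge0}$ and $\zeta$ be jointly orthonormal. For $l=1,2,\dots$, rotate $\omega_l$ into $\omega_{l+1}$ in $2^l$ equal steps. This produces unit vectors $u_0,u_1,\dots$ whose consecutive angles $\delta_k$ satisfy $\sum\delta_k^2<\infty$. Put $r_0=\beta_0=1$ and
$$r_{k+1}=r_k\cos^2\delta_k,\qquad\beta_{k+1}=r_k\big(\cos^3\delta_k\,(1-\cos\delta_k)\big)^{1/2},\qquad w_k=r_ku_k+\beta_k\xi_k .$$
Then $w_{k+1}$ is orthogonal to $s_k=w_k-w_{k+1}$, and $\|w_k\|\ge\lim r_k>0$. Also, $w_k\to0$ weakly, and each $w_j$ is orthogonal to all but finitely many $w_k$.

For each $j\ge0$, form a group of $M\ge2$ columns by normalizing $\xi_j+\theta s_j$ for $M$ distinct small values of $\theta$. Only finitely many $\langle w_k,s_j\rangle$ are nonzero. We can therefore choose these values so that each column $g$ of group $j$ satisfies
$$|\langle w_j,g\rangle-\beta_j|\le\beta_j/20,\qquad|\langle w_k,g\rangle|\le\beta_k/20\quad(k\ne j).$$
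Add the two normalized vectors $\pm\zeta+\theta_0w_0$, with $\theta_0>0$ so small that they satisfy the second inequality for every $k$. Then $b=w_0$ is a fixed multiple of their sum.

Any two distinct columns of group $k$ span the plane of $\xi_k$ and $s_k$, which is orthogonal to $w_{k+1}$. Selecting them therefore maps $w_k$ to $w_{k+1}$. Algorithm 2.1 always makes such a selection, which proves (i).

For (ii), keep only the groups $0,\dots,K-1$ and the two additional columns. At $w_k$, with $k<K$, the threshold of TGREK lies between $0.45\beta_k^2$ and $0.83\beta_k^2$. Its greedy set is therefore exactly group $k$, and its two draws coincide with probability at most $2/M$. The sample of TSREKS contains at least two columns of group $k$ with probability tending to one as $M\to\infty$. A union bound over the $K$ steps finishes the proof. ∎

### 2.4. A safeguarded two-dimensional method

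The proof of Theorem 2.2 involves only the angle between the two selected columns. Their inner product is already computed in the two-dimensional update, so the following modification costs one comparison.

**Algorithm 2.2** (Safeguarded column iteration). Select $j_k,j_k'$ as in Algorithm 2.1. If $|\langle A_{(j_k)},A_{(j_k')}\rangle|\le7/10$, take the two-column step. Otherwise set $z_{k+1}=z_k-\langle A_{(j_k)},z_k\rangle A_{(j_k)}$.

**Theorem 2.7.** *For every $0<\alpha<\alpha_1$ there is $C(\alpha)$ such that Algorithm 2.2 satisfies $\|e_k\|\le C(\alpha)k^{-\alpha}\|e_0\|_A$ for all $A$, $b$ and $k\ge1$. No such bound holds with $\alpha>\alpha_1$.*

*Proof.* In a one-column step, $\ell_k=d_k=v_k$, so (2.1) holds with $\sigma_0=3/20$. Appendix A shows that Lemma 2.1, with $\lambda=1$, also allows such steps. The proof of Theorem 2.2 then applies unchanged. For optimality, use Theorem 2.4 with $\Delta=7/10$, where the safeguard is never active. ∎

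## 3. Numerical values

Table 1 evaluates formula (1.3), truncated to three decimals. It does not report runs of the algorithms.

**Table 1.** Exact worst-case exponents.

| $\Delta$ | $(1/4,\,7/10]$ | $5/6$ | $0.9$ | $0.99$ | $0.999$ |
|---|---|---|---|---|---|
| $\lambda(\Delta)$ | 1 | 0.811 | 0.576 | 0.152 | 0.045 |
| Algorithm 2.1 | 0.182 | 0.154 | 0.116 | 0.035 | 0.011 |
| Algorithm 2.2 | 0.182 | 0.182 | 0.182 | 0.182 | 0.182 |

For example, at $\Delta=0.99$ and for large $k$, Algorithm 2.1 needs more than $k^5$ steps to guarantee the accuracy that the one-column method guarantees after $k$ steps.

## 4. Conclusions

We studied the two-dimensional greedy projections of [13] uniformly over the matrix, with the following results.

- The second column does not improve the worst-case exponent for any $\Delta>1/4$. It does no harm for $\Delta\le7/10$, and it strictly lowers the exponent for $\Delta>7/9$.
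- For $\Delta\ge5/6$ the exact exponent is (1.3), which vanishes like $\sqrt{(1-\Delta)/8}$.
- Without a coherence bound, TSREK, TGREK and TSREKS have no uniform rate for $z_k$. Rejecting nearly parallel pairs restores the exponent $\alpha_1$ for the column iteration of TSREK.

We have not determined the exponent for $7/10<\Delta<5/6$. There, monotonicity of $E_k$ in $\Delta$ and our two bounds place it between $0.154$ and $\alpha(\Delta)\le\alpha_1$. We conjecture that (1.3) remains exact, so that the transition occurs precisely at $7/9$.

## Appendix A. Proof of Lemma 2.1

Scaling $b$, we may assume $Q=1$. We call $\Delta=7/10$ the *low case*; there $\lambda=1$ and $\sigma_0=3/20$, and we set $\Lambda=1$. In the *high case* $\Delta\ge5/6$ we have $\lambda<0.812$ and $\lambda^2/(4\sigma_0)=(1+\lambda/2)^2$, and we set $\Lambda=\lambda(2+\lambda)<2.29$.

Write $w=Ay$ with $\|y\|_1\le1$. Let $\mu_j$ be the modulus of the entry of $y$ at the column with the largest residual in step $j$, and put $\mu_{-1}=0$. The leading column of step $j-1$ is orthogonal to $e_j$. Hence, for $k\le j<K$,
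$$\mu_j+\mu_{j-1}\le1,\qquad1\le\mu_jv_j+(1-\mu_j-\mu_{j-1})v_j' .$$
In particular, $\mu_{j-1}<1$. Fix such a $j$ with $\mu_j<1$, drop the index, and put
$$T=\frac{1-\mu_j}{1-\mu_{j-1}}>0,\qquad\nu=\frac{\mu_j}{1-\mu_{j-1}}\in[0,1].$$
Since $T+\nu=1/(1-\mu_{j-1})$,
$$1\le T+\nu\le\nu v+(1-\nu)v' . \tag{A.1}$$
We claim that
$$H:=d^2-\lambda\ell\ge\Lambda\log T . \tag{A.2}$$

For a one-column step of Algorithm 2.2, (A.1) gives $v\ge\max\{1,T\}$. Hence $H=v^2-v\ge v-1\ge\log T$.

For a two-column step, write $s=cg+c'g'$, where $g,g'$ are the selected columns. Changing the sign of $g'$ if necessary, we have $\ell=|c-c'|$. Put
$$\sigma=(1-\langle g,g'\rangle)/2\in[\sigma_0,1-\sigma_0],\qquad p=\sigma\ell,\qquad u=(1-\sigma)|c+c'| .$$
Then $v=p+u$, $v'=|p-u|$ and $d^2=p^2/\sigma+u^2/(1-\sigma)$. With $W=u+|p-\lambda/2|$, the Cauchy–Schwarz inequality gives
$$H=\frac{(p-\lambda/2)^2}{\sigma}+\frac{u^2}{1-\sigma}-\frac{\lambda^2}{4\sigma}\ \ge\ W^2-\frac{\lambda^2}{4\sigma_0}. \tag{A.3}$$

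*Case 1: $u\ge\min\{p,\lambda/2\}$.* If $u\ge p$, the right-hand side of (A.1) is $u+(2\nu-1)p$. If $p>u\ge\lambda/2$, it is $p+u-2(1-\nu)u$. Both are at most $W+(2\nu-1)\lambda/2$. Since $\nu\ge(1-T)_+$,
$$W\ge T+\lambda/2+(1-\lambda)(1-T)_+ .$$
In the high case, (A.3) gives
$$H\ge(2+\lambda)(W-1-\lambda/2)\ge\Lambda(T-1)\ge\Lambda\log T .$$
In the low case it gives $H\ge(T+\frac12)^2-\frac53$. This suffices, because the minimum of $(T+\frac12)^2-\log T$ is $1+\log2>\frac53$.

In the remaining cases $u<p$ and $u<\lambda/2\le 1/2$. Then (A.1) yields
$$1\le p+(2\nu-1)u,\qquad T\le p-u-\nu(1-2u). \tag{A.4}$$

*Case 2: $p\ge\lambda$.* Here $T\le p$ and $H\ge p^2-\lambda p$, so it suffices to show $p^2-\lambda p\ge\Lambda\log p$. This is clear in the low case, and whenever $p\le1$. In the high case with $p>1$, the tangent to $\log p$ at $1.3$ gives $\log p\le0.77p-0.737$. Therefore
$$p^2-\lambda p-\Lambda\log p\ge p^2-2.58p+1.68>0 .$$

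*Case 3: $p<\lambda$.* Now (A.4) gives $\nu>1/2$, $p+u\ge1$ and $T\le p-\frac12$. In the high case, $T<1/e$ and $W\ge1-\lambda/2$. Thus (A.3) gives $H\ge-2\lambda\ge-\Lambda\ge\Lambda\log T$. In the low case, put $t=p-\frac12\ge T$. Then
$$H\ge\tfrac{20}{3}(p^2-p)=\tfrac{20}{3}t^2-\tfrac53\ge\log t ,$$
because the minimum of $\frac{20}3t^2-\log t$ is $\frac12+\frac12\log\frac{40}3>\frac53$. This proves (A.2).

Finally, sum (A.2) over $k\le j<K$, omitting the last index if $\mu_{K-1}>1/2$. The last retained index, if there is one, has $\mu_j\le1/2$. The logarithms telescope, so the sum is at least $-\Lambda\log2$. An omitted term is at least $-\lambda^2/(4\sigma_0)$, by (A.3) or because a one-column step has $H\ge0$. The lemma follows with $C_0=\Lambda\log2+\lambda^2/(4\sigma_0)$. ∎

## Appendix B. Proof of Lemma 2.3

Write $\psi=\psi(\gamma)$, $\kappa=\gamma/\psi$ and $\tau_0=\log(1+\gamma)$. Define
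$$R_0(\tau)=\begin{cases}(1+\kappa)e^{\alpha|\tau|}-\kappa e^{|\tau|/2},&|\tau|\le\tau_0,\\ \kappa e^{-|\tau|/2},&|\tau|\ge\tau_0 .\end{cases}$$
We have $e^{\tau_0}=(\frac12+\alpha)/(\frac12-\alpha)$ and $e^{(1/2-\alpha)\tau_0}=\varrho$. Together with (1.2), these identities show that $R_0$ is continuously differentiable away from $0$.

The function (2.4) associated with $R_0$ is
$$F_0(\tau)=\begin{cases}\psi^{-1}\min\{1,e^{\tau_0-\tau}\},&\tau>0,\\(1+\kappa)e^{(1/2+\alpha)|\tau|}-(\kappa+\psi^{-1})e^{|\tau|},&-\tau_0\le\tau<0,\\-\psi^{-1},&\tau\le-\tau_0 .\end{cases}$$
The middle expression decreases in $|\tau|$, because $(\kappa+\psi^{-1})/(\frac12+\alpha)=\kappa+2/\psi\ge1+\kappa$. It runs from $1-\psi^{-1}\le\psi^{-1}$ to $-\psi^{-1}$. Hence $|F_0|\le1/\psi$.

To prove positive definiteness, apply $\frac14-\partial_\tau^2$ to $R_0$ in the sense of distributions. Since $-R_0'(0+)=\alpha(2/\psi-1)$, the Fourier transform satisfies
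$$\tfrac12\big(\tfrac14+\omega^2\big)\widehat R_0(\omega)=\alpha\Big(\frac2\psi-1\Big)+(1+\kappa)\big(\tfrac14-\alpha^2\big)\int_0^{\tau_0}e^{\alpha\tau}\cos\omega\tau\,d\tau .$$
Write $e^{\alpha\tau}=1+(e^{\alpha\tau}-1)$. Using $\sin t/t\ge-1/\pi$, convexity, and $\alpha\tau_0<0.148$, the integral is at least
$$-\tau_0/\pi-\tau_0(e^{\alpha\tau_0}-1)/2\ge-0.4\,\tau_0 .$$
Moreover, $(\frac14-\alpha^2)\tau_0\le(\frac14-\alpha^2)\sinh\tau_0=\alpha$. Since $\gamma\le1.2$ and $\psi<1.04$,
$$\tfrac12\big(\tfrac14+\omega^2\big)\widehat R_0(\omega)\ge\frac\alpha\psi\,(2-0.4\gamma-1.4\psi)>0 .$$

Let $\varphi$ be the autocorrelation of a smooth nonnegative bump of integral one, and put $R=(R_0*\varphi)/(R_0*\varphi)(0)$. Then $R$ is smooth, even and positive definite, and it has the required decay. Its function (2.4) is the convolution of $F_0$ with $e^{-\tau/2}\varphi(\tau)$, divided by $(R_0*\varphi)(0)$. As the support of $\varphi$ shrinks, $\sup|F|\le(1+o(1))/\psi<1/\lambda$. ∎
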